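\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\TMS}{\mathrm{TMS}}
\newcommand{\loss}{\bar\eta}
\def\N{\mathcal{N}}
\def\M{\mathcal{M}}
\def\G{\mathcal{G}}
\def\L{\mathcal{L}}
\def\bD{\mathbf{D}}
\numberwithin{equation}{section}

\begin{document}

\title{\textbf{On the suboptimality of Gaussian inputs for energy-constrained noise discrimination in phase-insensitive bosonic channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
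\maketitle

\begin{abstract}
Sharma, Wilde, Adhikari, and Takeoka asked whether a Gaussian input state is optimal for energy-constrained divergences of two Gaussian channels that differ only in their noise. We study this question for one use of single-mode phase-insensitive channels with the same nonzero gain, different noise levels, and any positive mean photon budget. If the second channel is not quantum limited, then no Gaussian input with a finite sandwiched R\'enyi divergence is optimal, for any order $\alpha\in[1/2,\infty)$. This includes the fidelity and the relative entropy. If one channel is quantum limited, then the two-mode squeezed vacuum is never optimal for the diamond distance. For thermal channels of transmissivity near one, it is not even the best Gaussian input for that distance, contrary to a proposition of the same authors. We then determine how large the loss can be. The energy-constrained diamond distance is at most $\sqrt{3\delta}$, where $\delta$ is the value achieved by the two-mode squeezed vacuum, and the square root cannot be improved. For a pure-loss channel against a thermal channel, at fixed temperature and budget and with transmissivity tending to one, we find the exact orders of the Gaussian and unrestricted optima for all of these divergences. Their ratio is unbounded for the diamond distance and for every finite $\alpha\geq1$.
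\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A channel divergence quantifies how well two quantum channels can be told apart by sending one share of an entangled state through them \cite{LKDW18}. For bosonic channels, the mean photon number of the input is usually bounded, which leads to the energy-constrained diamond distance \cite{Sh18,Win17} and to its entropic relatives. These quantities enter continuity bounds for capacities and performance tests for optical devices. Evaluating them requires an optimization over an infinite-dimensional set of states.

There are good reasons to expect Gaussian optimizers when the channels are Gaussian. Coherent states minimize the output entropy of phase-insensitive channels \cite{GHG15}. The two-mode squeezed vacuum maximizes the relative entropy between the target-present and target-absent outputs in quantum illumination \cite{DB18}. For thermal or amplifier channels that differ only in temperature, it becomes optimal in the limit of infinite squeezing \cite{TW16,PL17}.

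Sharma, Wilde, Adhikari, and Takeoka raised the finite-energy problem while bounding the capacities of thermal channels \cite[Section~12]{SWAT18}. Their Proposition~54 concerns phase-insensitive Gaussian channels that differ only in their noise, and it makes two assertions. The first, which extends work of Nair \cite{N11}, is that it suffices to consider inputs whose reduced state is diagonal in the photon number basis. The second is that the two-mode squeezed vacuum is the best Gaussian input. They asked whether a Gaussian state is optimal among all inputs, naming the trace distance, fidelity, relative entropy, and R\'enyi divergences as the cases of interest. They expected a positive answer to improve their approximate degradability bounds.

The closest subsequent result that we know of is due to Sharma, Sanders, and Wilde \cite{SSW22}. They found that finite superpositions of twin Fock states are optimal for the fidelity between the identity channel and an additive-noise channel. That case of Theorem~\ref{thm:renyi} below is therefore theirs. The fidelity problem for quantum-limited amplifiers with different gains is treated in \cite{NTG22}, and numerical methods for dephasing and loss-dephasing channels are developed in \cite{HLSW26}. Square-root upper bounds on energy-constrained diamond distances for dynamical semigroups appear in \cite{BD20,BDLR21}, and the latter work shows that the square root is needed for unitary evolutions. In this paper, we address each of the divergences named in \cite{SWAT18} for single-mode channels, taking the sandwiched version of the R\'enyi divergence.

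\section{Summary of results}

All results concern one use of two single-mode phase-insensitive Gaussian channels $\N$ and $\M$ with the same gain $\tau>0$ and different noise levels. The input has at most $E>0$ photons on average, and the reference system is unconstrained.

Our main result is a negative answer to the Gaussian optimizer question for the sandwiched R\'enyi divergence of every order $\alpha\in[1/2,\infty)$. If $\M$ is not quantum limited, then every Gaussian input with a finite divergence can be strictly improved within the same budget (Theorem~\ref{thm:renyi}). The parameters need not be small or large. The proof perturbs an entangled Gaussian input by a Hermite polynomial and expresses the first variation as an integral over the modular flow of one output state. Unentangled inputs are excluded by a separate argument.

For the diamond distance, we prove that the two-mode squeezed vacuum is suboptimal at every energy when $\N$ is quantum limited (Theorem~\ref{thm:diamond}). This covers both channel pairs used for the $\varepsilon$-close-degradable bounds of \cite{SWAT18}.

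We also find that the second assertion of \cite[Proposition~54]{SWAT18} is false. For thermal channels of transmissivity near one, a single-mode squeezed vacuum achieves a larger trace distance than the two-mode squeezed vacuum of the same energy (Theorem~\ref{thm:counter}). The assertion is correct for the fidelity (Theorem~\ref{thm:ceiling}), and a weaker form holds for all divergences considered here (Proposition~\ref{prop:repair}).

Finally, we quantify the advantage of non-Gaussian inputs. It is at most quadratic for the diamond distance (Theorem~\ref{thm:ceiling}). Theorem~\ref{thm:orders} gives the exact orders for a pure-loss channel against a thermal channel as the transmissivity tends to one, with all other parameters fixed. There, the advantage is quadratic for the diamond distance, a logarithmic factor for the relative entropy, a power for $1<\alpha<\infty$, and a bounded factor for $1/2\le\alpha<1$.

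Section~\ref{sec:prelim} collects background material, and Section~\ref{sec:gauss} compares Gaussian inputs with one another. Sections~\ref{sec:variation} and~\ref{sec:ceiling} develop the first variation and the fidelity bounds. We apply them in Sections~\ref{sec:renyi}--\ref{sec:orders} and list open cases in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, the vacuum has covariance matrix $I$, and $\theta(x)$ is the thermal state with mean photon number $x$.

\bigskip\noindent\textbf{Phase-insensitive channels.}
For $\tau>0$ and $\nu\geq|1-\tau|$, let $\G_{\tau,\nu}$ be the single-mode channel that multiplies means by $\sqrt\tau$ and maps a covariance matrix $V$ to $\tau V+\nu I$. It is quantum limited if $\nu=|1-\tau|$. We use the non-negative parameters
\begin{equation}
\bar n\equiv(\nu+\tau-1)/2,\qquad \ell\equiv(\nu+1-\tau)/2 .
\end{equation}
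The channel is a pure-loss channel of transmissivity $\tau/(1+\bar n)$ followed by a quantum-limited amplifier of gain $1+\bar n$. Consequently,
\begin{equation}\label{eq:element}
\bra0\,\G_{\tau,\nu}(\ket0\bra k)\,\ket k=\tau^{k/2}(1+\bar n)^{-k-1}\qquad(k\geq0).
\end{equation}
Increasing $\nu$ amounts to applying a Gaussian random displacement. For $\tau\neq1$, we write $\nu=|1-\tau|(2N_B+1)$, where $\theta(N_B)$ is the state of the environment. Since $\theta(N_B)\geq\ket0\bra0/(N_B+1)$,
\begin{equation}\label{eq:cp}
\G_{\tau,\nu}-(N_B+1)^{-1}\G_{\tau,|1-\tau|}\quad\text{is completely positive.}
\end{equation}
When $\tau=\eta<1$, this is the thermal channel $\L_{\eta,N_B}$.

\begin{definition}
A \emph{noise pair} is a pair $(\N,\M)=(\G_{\tau,\nu_1},\G_{\tau,\nu_2})$ with $\tau>0$ and $\nu_1\neq\nu_2$.
\end{definition}

\noindent\textbf{The two-mode squeezed vacuum.}
Let $\ket{\psi_E}=\sum_n\sqrt{p_n}\ket n_R\ket n_A$, where $p_n=E^n/(E+1)^{n+1}$. A comparison of covariance matrices shows that the output $\G_{\tau,\nu}(\psi_E)$ on $RB$ equals $S(r)[\theta(x)\otimes\theta(y)]S(r)^\dagger$, where $S(r)$ is a two-mode squeezer and
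\begin{equation}\label{eq:normal}
x(y+1)=E\ell,\qquad y(x+1)=(E+1)\bar n,\qquad
\tanh2r=\frac{2\sqrt{\tau E(E+1)}}{(1+\tau)E+\bar n+1}.
\end{equation}
The squeezer conserves $\hat n_R-\hat n_B$, and with $\zeta=\tanh^2r$,
\begin{equation}\label{eq:negbin}
|\bra{m+i,i}S(r)\ket{m,0}|^2=\binom{m+i}{i}\zeta^i(1-\zeta)^{m+1}.
\end{equation}

\noindent\textbf{Divergences.}
We write $\delta=\frac12\|\rho-\sigma\|_1$ and $F=\|\sqrt\rho\sqrt\sigma\|_1^2$, which satisfy $1-\sqrt F\leq\delta\leq\sqrt{1-F}$. For $\alpha\in[1/2,\infty)$, set $\gamma\equiv(1-\alpha)/\alpha\in(-1,1]$. The sandwiched R\'enyi divergence is
\begin{equation}
D_\alpha(\rho\|\sigma)=\frac{\ln Q}{\alpha-1},\qquad Q=\tr\{(\sigma^{\gamma/2}\rho\sigma^{\gamma/2})^\alpha\},
\end{equation}
and $D_1$ is the relative entropy, for which we set $Q=1$. For $\alpha>1$, finiteness means that $\sigma^{\gamma/2}\rho^{1/2}$ is defined and lies in the Schatten class of order $2\alpha$. The divergence obeys data processing and increases with $\alpha$, and $D_{1/2}=-\ln F$ \cite{BST18,Jen18,Jen21}.

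We need the following reversibility theorem, proved in \cite{JP06} for $\alpha=1$ and in \cite{Jen18,Jen21} otherwise. Suppose that $\alpha\in(1/2,\infty)$, that $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, and that a channel $\mathcal P$ satisfies $D_\alpha(\mathcal P(\rho)\|\mathcal P(\sigma))=D_\alpha(\rho\|\sigma)<\infty$. Then a single channel maps $\mathcal P(\rho)$ to $\rho$ and $\mathcal P(\sigma)$ to $\sigma$.

\bigskip\noindent\textbf{Energy-constrained channel divergences.}
Let $\bD$ stand for $\delta$ or $D_\alpha$. For an input $\phi_{RA}$, we write $\bD(\phi)\equiv\bD(\N(\phi)\|\M(\phi))$, and similarly $F(\phi)$. An input is \emph{admissible} if $\tr\{\hat n\phi_A\}\leq E$. Let $\bD_E$ be the supremum over admissible inputs, let $\bD_E^{\G}$ be the supremum over admissible Gaussian inputs, and let $\bD_E^{\TMS}=\bD(\psi_E)$. Thus $\delta_E$ is the normalized energy-constrained diamond distance. An admissible input is \emph{optimal} if it attains $\bD_E$.

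Purifying an input cannot decrease $\bD$, and for a pure input, $\bD(\phi)$ depends only on $\phi_A$. We use the following \emph{symmetry property} of noise pairs, which underlies the first assertion of \cite[Proposition~54]{SWAT18} (see also \cite{LKDW18}). If $\phi'$ is pure and $\phi'_A$ is a mixture of displaced and phase-rotated copies of $\phi_A$, then $\bD(\phi')\geq\bD(\phi)$. In particular, $\bD_E^{\TMS}$ is non-decreasing in $E$, and it suffices to consider Gaussian inputs that are pure, have zero mean, and have a one-mode reference.

\begin{lemma}\label{lem:slack}
Let $E>0$, and let $\phi$ be admissible with $\bD(\phi)<\infty$. Suppose that, for real $\varepsilon$ near zero, there are inputs $\phi_\varepsilon$ of energy at most $E+O(\varepsilon^2)$ such that $\bD(\phi_\varepsilon)\geq\bD(\phi)+c\varepsilon-O(\varepsilon^2)$, where $c\neq0$. Then $\phi$ is not optimal.
\end{lemma}
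\begin{proof}
Replace $\phi_\varepsilon$ by the vacuum with probability $O(\varepsilon^2)$, and record the choice in the reference. This restores admissibility. The quantities $\delta$, $D_1$, and $Q$ are averaged over such a flag, so the lower bound changes by $O(\varepsilon^2)$. Now take $\varepsilon$ small with the sign of $c$.
\end{proof}

\section{On the optimization over Gaussian input states}\label{sec:gauss}

In this section, we show that the two-mode squeezed vacuum need not be the best Gaussian input.

\begin{theorem}\label{thm:counter}
Fix $E>0$ and $0\leq N_1<N_2$. Consider the pair $(\L_{\eta,N_1},\L_{\eta,N_2})$, and set $\xi=(1-\eta)(N_2-N_1)$. Let $\phi_E$ be a single-mode squeezed vacuum with mean photon number $E$. Then
\begin{align}
\lim_{\eta\to1}\delta(\psi_E)/\xi&=E+\tfrac12+\sqrt{(E+\tfrac12)^2+E(E+1)},\\
\lim_{\eta\to1}\delta(\phi_E)/\xi&=E+\tfrac12+\sqrt{(E+\tfrac12)^2+2E(E+1)}.
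\end{align}
In particular, $\delta_E^{\G}>\delta_E^{\TMS}$ for all $\eta<1$ sufficiently close to one.
\end{theorem}
\begin{proof}
The additive-noise semigroup has generator $\mathcal K(\phi)=\hat a\phi\hat a^\dagger+\hat a^\dagger\phi\hat a-\{\hat h,\phi\}$, where $\hat h=\hat n+1/2$. Gaussian states lie in its domain, and $\L_{\eta,N_2}=\L_{\eta,N_1}\circ e^{\xi\mathcal K/\eta}$. Since $\L_{\eta,N_1}$ tends strongly to the identity, $\delta(\phi)/\xi$ tends to $\frac12\|\mathcal K(\phi)\|_1$.

Both inputs are pure and have even total photon number. The operator $\hat a\phi\hat a^\dagger+\hat a^\dagger\phi\hat a$ is therefore supported on the odd subspace, and it is positive with trace $2E+1$. The operator $\{\hat h,\phi\}$ is supported on the even subspace and has nonzero eigenvalues $\langle\hat h\rangle\pm\langle\hat h^2\rangle^{1/2}$. Hence $\frac12\|\mathcal K(\phi)\|_1=E+\frac12+\langle\hat h^2\rangle^{1/2}$. The variance of $\hat n_A$ is $E(E+1)$ for $\psi_E$ and $2E(E+1)$ for $\phi_E$.
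\end{proof}

\begin{remark}
The proof of the second assertion of \cite[Proposition~54]{SWAT18} averages the input over phases. The phase average of a squeezed state is not Gaussian, so that step leaves the set being optimized over. The capacity bounds of \cite{SWAT18} do not rely on this assertion.
\end{remark}

\begin{proposition}\label{prop:repair}
For every noise pair, $\bD_E^{\TMS}\leq\bD_E^{\G}\leq\bD_{E'}^{\TMS}$, where $E'=E+\sqrt{E(E+1)}$.
\end{proposition}
\begin{proof}
For an admissible Gaussian input, the eigenvalues of the covariance matrix of $\phi_A$ satisfy $V_1V_2\geq1$ and $V_1+V_2\leq4E+2$. Both are thus at most $2E'+1$. It follows that $\theta(E')$ is a mixture of displaced copies of $\phi_A$, and the symmetry property applies.
\end{proof}

\section{First variation of the R\'enyi divergence at a Gaussian input}\label{sec:variation}

Throughout this section, $(\N,\M)$ is a noise pair with $\M$ not quantum limited, and $\phi_{RA}$ is an entangled, pure, zero-mean Gaussian state of two modes. We set $\rho=\N(\phi)$ and $\sigma=\M(\phi)$, fix $\alpha\in[1/2,\infty)$, and assume that $D_\alpha(\phi)<\infty$.

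The state $\sigma$ is faithful. Indeed, with $\Omega$ the symplectic form, a null vector of $V_\sigma+i\Omega$ has no $B$ component because $\M$ has excess noise. It then has no $R$ component because $\phi_R$ is mixed. Thus $\sigma\propto\exp(-\omega_1\hat c_1^\dagger\hat c_1-\omega_2\hat c_2^\dagger\hat c_2)$ for normal modes $\hat c_1,\hat c_2$ with finite frequencies $\omega_1\geq\omega_2>0$. Since $\tau>0$, the systems $R$ and $B$ are correlated, so $R$ is not a normal mode.

\begin{lemma}\label{lem:flow}
The states $\rho$ and $\sigma$ do not commute. The operator $W\equiv(\sigma^{\gamma/2}\rho\sigma^{\gamma/2})^\alpha/Q$ is a zero-mean Gaussian state. For some quadrature $\hat x$ of $R$, the trigonometric polynomial $v(t)\equiv\tr\{\hat x^2\sigma^{it}W\sigma^{-it}\}$ is not constant.
\end{lemma}
\begin{proof}
The covariance forms of $\rho$ and $\sigma$ differ by a form whose kernel is the plane of quadratures of $R$. If both states were invariant under conjugation by $\sigma^{it}$, this plane would be invariant, and $R$ would be a normal mode. This proves the first claim.

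The operator $\sigma^{\gamma/2}$ rescales coherent states of the normal modes. The Husimi function of $\sigma^{\gamma/2}\rho\sigma^{\gamma/2}$ is therefore a constant times the exponential of a quadratic form. It vanishes at infinity because the operator is compact. Hence the operator is a multiple of a zero-mean Gaussian state, and so is its $\alpha$th power.

For the last claim, set $\hat c_{-j}=\hat c_j^\dagger$ and $\omega_{-j}=-\omega_j$. Write $\hat x=\sum_j\lambda_j\hat c_j$, where $\lambda_j=\overline{\lambda_{-j}}$ are linear forms on the plane of quadratures of $R$. None of them vanishes identically, for any choice of normal modes. With $S_{jk}=\frac12\tr\{W\{\hat c_j,\hat c_k\}\}$,
\begin{equation}
v(t)=\sum_{j,k}S_{jk}\lambda_j\lambda_ke^{-i(\omega_j+\omega_k)t}.
\end{equation}
Suppose that this is constant for every $\hat x$.

If $\omega_1=\omega_2$, then $\lambda_1$ and $\lambda_2$ are linearly independent over $\mathbb C$, since otherwise a unitary mixing of $\hat c_1$ and $\hat c_2$ would make one of them vanish. Thus $S_{11}=S_{12}=S_{22}=0$.

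If $\omega_1>\omega_2$, the two highest frequencies give $S_{11}=S_{12}=0$. The remaining positive frequencies, which may coincide, give $S_{22}\lambda_2^2+2S_{1,-2}\lambda_1\lambda_{-2}=0$. Unless both coefficients vanish, unique factorization makes all four $\lambda_j$ multiples of one real linear form. This is impossible because the $\lambda_j$ determine $\hat x$.

In both cases, $S_{jk}=0$ whenever $\omega_j+\omega_k\neq0$. Then $W$ commutes with $\sigma$, and so does $\rho$, a contradiction.
\end{proof}

Fix any quadrature $\hat x$ of $R$, let $v_0=\tr\{\hat x^2\phi\}$, and put $y(t)\equiv v(t)-v_0$. Let $H_k$ be the Hermite polynomial of degree $2k$ for the centered normal law of variance $v_0$. We normalize it so that its mean under the centered normal law of variance $v$ is $(v-v_0)^k$.

Take matrix elements in the Fock basis $\{\ket i\}_{i\in\mathbb N^2}$ of the normal modes, let $\sigma_i$ be the eigenvalues of $\sigma$, and set $h_{ij}=\ln(\sigma_i/\sigma_j)$. The operator $X=H_k(\hat x)$ is a band matrix with polynomially growing entries, and $h_{ij}$ takes finitely many values on the band. Therefore,
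\begin{equation}\label{eq:moment}
\sum_{i,j}X_{ji}W_{ij}e^{ith_{ij}}=y(t)^k
\end{equation}
for all real $t$, and by analytic continuation for all complex $t$.

\begin{lemma}\label{lem:variation}
Let $k\geq2$, let $X=H_k(\hat x)$, and let $\ket{\phi_\varepsilon}\propto(1+\varepsilon X)\ket\phi$. The energy of $\phi_\varepsilon$ differs from that of $\phi$ by $O(\varepsilon^2)$, and
\begin{equation}
D_\alpha(\phi_\varepsilon)\geq D_\alpha(\phi)+2\varepsilon J_k-O(\varepsilon^2),\qquad
J_k\equiv\sum_{i,j}X_{ji}W_{ij}\,m_\alpha(h_{ij}).
\end{equation}
Here, with the values at $h=0$ defined by continuity,
\begin{equation}
m_\alpha(h)=-\frac{\sinh((1+\gamma)h/2)}{\gamma\sinh(h/2)}\quad(\alpha\neq1),\qquad
m_1(h)=-\frac h2\coth\frac h2 .
\end{equation}
\end{lemma}
\begin{proof}
Each quadrature of $A$ is jointly Gaussian with $\hat x$, so the conditional mean of its square is quadratic in $\hat x$. Since $H_k$ is orthogonal to quadratic polynomials, $\langle X\rangle_\phi=\langle X\hat n_A\rangle_\phi=0$. This proves the energy statement.

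Put $K=(1+\varepsilon X)/(1+\varepsilon^2\langle X^2\rangle_\phi)^{1/2}$. It acts on $R$, so the new outputs are $\rho'=K\rho K$ and $\sigma'=K\sigma K$. We may assume that their divergence is finite.

Let $T=\sigma^{\gamma/2}\rho^{1/2}$. Let $w_l$ be the nonzero eigenvalues of the state $(T^\dagger T)^\alpha/Q$, with eigenvectors $\ket{e_l}$. The vectors $\ket{u_l}=\rho^{1/2}\ket{e_l}$ satisfy
\begin{equation}\label{eq:decomp}
\sum_l\ket{u_l}\bra{u_l}=\rho,\qquad
\sum_lw_l^{-\gamma}\sigma^{\gamma/2}\ket{u_l}\bra{u_l}\sigma^{\gamma/2}=Q^{1/\alpha}W.
\end{equation}
Set $\ket{u_l'}=K\ket{u_l}$. Let $f(a)=(1-a^\gamma)/\gamma$, read as $-\ln a$ when $\gamma=0$, and let $f^{[1]}$ be its divided difference. We claim that
\begin{align}
f(e^{-D_\alpha(\phi_\varepsilon)})
&\geq\sum_l\bra{u_l'}f(\sigma'/w_l)\ket{u_l'}\label{eq:holder}\\
&\geq\sum_l\bra{u_l'}f(\sigma/w_l)\ket{u_l'}
+\sum_{l,i,j}w_l^{-\gamma}\langle u_l'|i\rangle(\sigma'-\sigma)_{ij}\langle j|u_l'\rangle f^{[1]}(\sigma_i,\sigma_j),\label{eq:tangent}
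\end{align}
with equality at $\varepsilon=0$ by \eqref{eq:decomp}.

For $\alpha\neq1$, the number $e^{-\gamma D_\alpha(\phi_\varepsilon)}$ is the Schatten $\alpha$-(quasi)norm of the Gram matrix of the vectors $\sigma'^{\gamma/2}\ket{u_l'}$. H\"older's inequality shows that it is at least $\sum_lw_l^{-\gamma}\bra{u_l'}\sigma'^\gamma\ket{u_l'}$ when $\alpha>1$. The reverse H\"older inequality shows that it is at most this sum when $\alpha<1$. This gives \eqref{eq:holder}, which is one direction of the Araki--Masuda variational formula \cite{BST18}. For $\alpha=1$, it follows instead from the entropy bound $H(\rho')\leq-\sum_l\|u_l'\|^2\ln w_l$.

Inequality \eqref{eq:tangent} is an identity for $\gamma=1$. For $|\gamma|<1$, we have
\begin{equation}
f(a)=\frac{\sin\pi\gamma}{\pi\gamma}\int_0^\infty\left(\frac1{a+s}-\frac1{1+s}\right)s^\gamma\,ds .
\end{equation}
We then integrate the inequality $(A'+s)^{-1}\geq G-G(A'-A)G$, where $A=\sigma/w_l$, $A'=\sigma'/w_l$, and $G=(A+s)^{-1}$.

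These exchanges of sums and integrals are justified by the band structure. Indeed, $|(\sigma'-\sigma)_{ij}f^{[1]}(\sigma_i,\sigma_j)|$ vanishes outside a fixed band and is at most $\sigma_i^\gamma$ times a polynomial in $i$. By Cauchy--Schwarz and \eqref{eq:decomp}, the last sum in \eqref{eq:tangent} is absolutely bounded by $\sum_iP(i)W_{ii}$ for a polynomial $P$. This is finite because $W$ is Gaussian. The first sum is controlled in the same way. For $\alpha=1$, it also contains $\tr\{K^2\rho\ln\rho\}$, which is finite because $\rho$ is Gaussian.

The right side of \eqref{eq:tangent} is thus a rational function of $\varepsilon$ that is regular at zero. Note that $\sigma'_{ij}$ has derivative $(\sigma_i+\sigma_j)X_{ij}$ there. For $\gamma\neq0$, equation \eqref{eq:decomp} gives the derivative of \eqref{eq:tangent} as
\begin{equation}
-\frac{2Q^{1/\alpha}}\gamma\sum_{i,j}X_{ji}W_{ij}\left[\cosh\frac{\gamma h_{ij}}2+\sinh\frac{\gamma h_{ij}}2\coth\frac{h_{ij}}2\right]=2Q^{1/\alpha}J_k .
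\end{equation}
The function $D\mapsto f(e^{-D})$ is increasing and has derivative $Q^{1/\alpha}$ at $D_\alpha(\phi)$, so the claim follows.

For $\gamma=0$, the second sum in \eqref{eq:tangent} has derivative $2J_k$. The first has derivative $2\tr\{X\rho\ln\rho\}-\tr\{X\{\rho,\ln\sigma\}\}$, which is the right derivative at $s=0$ of $2\tr\{X\rho^{1+s}\}-\tr\{X\sigma^s\rho\sigma^s\}$. Both operators here are multiples of zero-mean Gaussian states in which $\hat x$ has variance $v_0+O(s)$. Both traces are therefore $O(s^k)$, and this derivative vanishes.
\end{proof}

\section{Upper bounds on the advantage of non-Gaussian input states}\label{sec:ceiling}

In this section, we bound the fidelity for an arbitrary input in terms of its value for the two-mode squeezed vacuum.

\begin{proposition}\label{prop:fidelity}
For every noise pair and every $E>0$, there are $c\in(0,1]$ and $s\in[-1,1)$ such that
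\begin{equation}\label{eq:fidbound}
\sqrt{F(\phi)}\geq c\tr\{s^{\hat n}\phi_A\}\quad\text{for all inputs }\phi,\qquad
\sqrt{F(\psi_E)}=\frac c{1+E(1-s)}.
\end{equation}
\end{proposition}
\begin{proof}
The fidelity is symmetric, so we may take $\M$ to be the noisier channel. Apply Section~\ref{sec:variation} to $\psi_E$ with $\alpha=1/2$, so that $Q=\sqrt{F(\psi_E)}$. By phase covariance, the reduced state of $\sigma^{it}W\sigma^{-it}$ on $R$ is thermal. Its mean photon number $e(t)$ is a real trigonometric polynomial, which is even because $\rho$ and $\sigma$ are real matrices. Hence $e_*\equiv e(i/2)$ is real.

Take the polar decomposition $\sigma^{1/2}\rho^{1/2}=QWU$, and set $Y=\rho^{1/2}U^\dagger\sigma^{1/2}$. Then
\begin{equation}\label{eq:block}
\begin{bmatrix}\rho&Y\\Y^\dagger&\sigma\end{bmatrix}\geq0,\qquad Y_{ij}=QW_{ij}e^{-h_{ij}/2}.
\end{equation}
The operator $\tr_BY$ is diagonal in the number basis, and \eqref{eq:block} shows that its entries satisfy $|Y_n|\leq p_n$. A thermal state $\theta(x)$ has binomial moments $\langle\binom{\hat n}j\rangle=x^j$. The analytic continuation used for \eqref{eq:moment} therefore gives $\sum_n\binom njY_n=Qe_*^j$, so that
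\begin{equation}
\sum_nY_n(1+z)^n=\frac Q{1-e_*z}
\end{equation}
near $z=0$. The left side is analytic for $|1+z|<1+1/E$. Thus $e_*>-1/2$ and $Y_n=Qe_*^n/(1+e_*)^{n+1}=cs^np_n$, where
\begin{equation}\label{eq:s}
c=Q\,\frac{1+E}{1+e_*},\qquad s=\frac{e_*(1+E)}{(1+e_*)E}.
\end{equation}
The bound $|Y_n|\leq p_n$ gives $c\leq1$ and $|s|\leq1$, and $\sum_nY_n=Q$ gives the equality in \eqref{eq:fidbound}.

A pure input with bounded photon number on $A$ has the form $(K\otimes I)\ket{\psi_E}$, with $K$ of finite rank. Conjugating \eqref{eq:block} by $K$ shows that $\sqrt{F(\phi)}\geq|\tr\{KYK^\dagger\}|\geq c\tr\{s^{\hat n}\phi_A\}$. Continuity and purification extend this to all inputs.

It remains to exclude $s=1$. In that case, \eqref{eq:fidbound} and monotonicity would make $F(\psi_{E'})$ constant for $E'\geq E$. The two-mode Gaussian fidelity formula \cite{MM12} says that $\Phi=F(\psi_{E'})^{-1/2}$ is the positive root of
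\begin{equation}
\Phi^2+2\Phi\left[E'\sqrt{\ell_1\ell_2}+(E'+1)\sqrt{\bar n_1\bar n_2}\right]=\tau+(2E'+1)\bar\nu,\qquad\bar\nu=\frac{\nu_1+\nu_2}2 .
\end{equation}
This equation is affine in $E'$. If one $\Phi$ solves it for two energies, then its linear and constant parts give
\begin{equation}
\Phi\left[\sqrt{\ell_1\ell_2}+\sqrt{\bar n_1\bar n_2}\right]=\bar\nu,\qquad
\Phi\left[\sqrt{(\ell_1+\tau)(\ell_2+\tau)}+\sqrt{\bar n_1\bar n_2}\right]=\tau+\bar\nu .
\end{equation}
For the second identity, we solved the quadratic at $E'=0$ and used $\ell_j+\tau=1+\bar n_j$. Subtracting the identities and using $\sqrt{(\ell_1+\tau)(\ell_2+\tau)}\geq\sqrt{\ell_1\ell_2}+\tau$, we get $\Phi\leq1$. This is impossible because the two outputs differ.
\end{proof}

\begin{theorem}\label{thm:ceiling}
For every noise pair and every $E>0$, the state $\psi_E$ minimizes $F$ among admissible Gaussian inputs. Every admissible input satisfies
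\begin{equation}\label{eq:fidceiling}
\sqrt{F(\phi)}\geq2-1/\sqrt{F(\psi_E)},
\end{equation}
and the energy-constrained diamond distance satisfies
\begin{equation}\label{eq:sqrt}
\delta_E\leq\sqrt{3\,\delta_E^{\TMS}} .
\end{equation}
\end{theorem}
\begin{proof}
For a zero-mean Gaussian state with covariance eigenvalues $V_1$ and $V_2$, where $V_1+V_2\leq4E+2$, the arithmetic--geometric mean inequality gives
\begin{equation}
\tr\{s^{\hat n}\phi_A\}=2\prod_{j=1}^2[1+s+(1-s)V_j]^{-1/2}\geq\frac1{1+E(1-s)} .
\end{equation}
Together with \eqref{eq:fidbound}, this proves the first claim.

Set $Q=\sqrt{F(\psi_E)}$ and $a=E(1-s)$, so that $c=Q(1+a)\leq1$. For any admissible input,
\begin{equation}
\sqrt{F(\phi)}\geq c(1-a)=Q(1-a^2)\geq2-1/Q .
\end{equation}
The first inequality uses $s^n\geq1-n(1-s)$, and the second uses $0\leq a\leq1/Q-1$.

Inequality \eqref{eq:sqrt} is trivial if $\delta_E^{\TMS}\geq1/3$. Otherwise, $Q\geq1-\delta_E^{\TMS}\geq2/3$, and so $\delta(\phi)^2\leq2(1-\sqrt{F(\phi)})\leq2(1-Q)/Q\leq3\delta_E^{\TMS}$.
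\end{proof}

\section{Suboptimality of Gaussian input states for R\'enyi channel divergences}\label{sec:renyi}

We can now prove the main result.

\begin{theorem}\label{thm:renyi}
Let $(\N,\M)$ be a noise pair with $\M$ not quantum limited, let $E>0$, and let $\alpha\in[1/2,\infty)$. For every admissible Gaussian input $\phi$ with $D_\alpha(\phi)<\infty$, there is an admissible input $\phi'$ with $D_\alpha(\phi')>D_\alpha(\phi)$.
\end{theorem}
\begin{proof}
Suppose that $\phi$ is optimal. We may take it to be pure, with zero mean and a one-mode reference. If $\phi_A$ is the vacuum, then the symmetry property shows that $\psi_E$ is optimal too, and we replace $\phi$ by $\psi_E$. If $\alpha=1/2$, we make the same replacement by Theorem~\ref{thm:ceiling}. Two cases remain.

\medskip\noindent\emph{Entangled inputs.}
By Lemmas~\ref{lem:slack} and~\ref{lem:variation}, we have $J_k=0$ for all $k\geq2$. Choose $\hat x$ as in Lemma~\ref{lem:flow}, so that $y(t)$ is not constant. We use the Fourier integrals
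\begin{align}
\frac{\sinh(bh/2)}{\sinh(h/2)}&=\int_{\mathbb R}\beta_b(t)e^{ith}\,dt,\qquad
\beta_b(t)\equiv\frac{\sin\pi b}{\cosh2\pi t+\cos\pi b}>0\quad(0<b<1),\\
\frac h2\coth\frac h2&=1+\frac\pi2\int_{\mathbb R}\frac{1-\cos th}{\sinh^2\pi t}\,dt .
\end{align}
Weights of the form $\beta_b$ are familiar from multivariate trace inequalities \cite{SBT17}. Equation \eqref{eq:moment} now evaluates $J_k$.

For $\alpha>1$, we get $J_2=|\gamma|^{-1}\int\beta_{1+\gamma}(t)y(t)^2\,dt>0$, a contradiction.

For $\alpha=1$, we have $W=\rho$ and hence $y(0)=0$. Then $J_2=\frac\pi2\int y(t)^2\sinh^{-2}(\pi t)\,dt>0$, again a contradiction.

For $1/2<\alpha<1$, we write $-\gamma m_\alpha(h)=2\cosh(\gamma h/2)-\sinh((1-\gamma)h/2)/\sinh(h/2)$. With $y_*=y(i\gamma/2)$,
\begin{equation}
-\gamma J_k=y_*^k+\overline{y_*}^{\,k}-\int\beta_{1-\gamma}(t)y(t)^k\,dt .
\end{equation}
Combine the equations $J_2=J_3=J_4=0$ with the coefficients of the polynomial $z^2(z-y_*)(z-\overline{y_*})$. The result is
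\begin{equation}
\int\beta_{1-\gamma}(t)\,y(t)^2\,|y(t)-y_*|^2\,dt=0,
\end{equation}
which is impossible for a continuous function $y$ that is not constant.

For $\alpha=1/2$, the input is $\psi_E$. Normalizing $\hat x$ to have vacuum variance $1/2$, we have $y(t)=e(t)-E$ in the notation of Proposition~\ref{prop:fidelity}. Thus $J_2=-2(e_*-E)^2$, which is nonzero by \eqref{eq:s} because $s\neq1$.

\medskip\noindent\emph{Unentangled inputs.}
Now $\alpha>1/2$, and $\phi_A$ is a squeezed vacuum with squeezing parameter $r>0$. Let $\ket{\phi_j}$, $j\geq1$, be its rotations through a dense sequence of angles, and let
\begin{equation}
\ket\Psi=\sum_j2^{-j/2}\ket j_R\ket{\phi_j}_A .
\end{equation}
This input is admissible. After $R$ is dephased, the divergence of its outputs equals $D_\alpha(\phi)$. By optimality, the dephasing does not decrease the divergence.

Both outputs are displacement mixtures of $\G_{\tau,|1-\tau|}(\Psi)$, and the mixture for $\M$ has an everywhere positive density. Hence $\operatorname{supp}\N(\Psi)\subseteq\operatorname{supp}\M(\Psi)$. The reversibility theorem provides a channel that undoes the dephasing on both outputs.

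Relabel the channels as $\N_1$ and $\N_2$, with $\nu_1<\nu_2$. Let $\kappa(r)$ be the least $\kappa$ such that $\N_1(\phi_A)\leq\kappa\N_2(\phi_A)$. The dephased outputs obey this inequality, and reversibility transfers it to $\Psi$. The vectors $\ket{\phi_j}$ span a dense subspace of the even photon numbers. By applying operators on $R$ and taking limits, we obtain
\begin{equation}\label{eq:even}
\N_1(\chi)\leq\kappa(r)\N_2(\chi)
\end{equation}
for every input $\chi$ supported on even photon numbers of $A$. In particular, $r$ maximizes $\kappa$ on $[0,\infty)$.

For one-mode zero-mean Gaussian states whose covariance matrices differ by $(\nu_2-\nu_1)I$, the max-relative entropy formula of \cite{SLW18} says that $\kappa$ is the positive root of
\begin{equation}
d_1\kappa^2+2(\nu_2-\nu_1)\kappa=d_2,\qquad
d_j=\det V_j-1=\tau^2+\nu_j^2-1+2\tau\nu_j\cosh2r .
\end{equation}
Here $V_j$ is the covariance matrix of $\N_j(\phi_A)$. If $d_1=0$, the first state is pure, and this is the direct evaluation of $\kappa=\tr\{\N_1(\phi_A)\N_2(\phi_A)^{-1}\}$.

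The equation is affine in $\cosh2r$, so the continuous function $\kappa$ is either injective or constant. It has an interior maximum, so it is constant and equals $\kappa(0)=(1+\bar n_2)/(1+\bar n_1)$.

Finally, take $\ket\chi=(\ket{0,0}+\ket{2,2})/\sqrt2$. By \eqref{eq:element}, the operator $\kappa(0)\N_2(\chi)-\N_1(\chi)$ has a zero diagonal entry at $\ket{0,0}$. Its entry between $\ket{0,0}$ and $\ket{2,2}$ is
\begin{equation}
\frac\tau{2(1+\bar n_1)}\left[(1+\bar n_2)^{-2}-(1+\bar n_1)^{-2}\right]\neq0 .
\end{equation}
It is therefore not positive, which contradicts \eqref{eq:even}.
\end{proof}

\section{Suboptimality of the two-mode squeezed vacuum for the diamond distance}\label{sec:diamond}

The trace distance requires a different argument. Optimality would force its gradient to be affine in the photon number, and we show that the gradient grows at most like a square root.

\begin{theorem}\label{thm:diamond}
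Let $(\N,\M)$ be a noise pair with $\N$ quantum limited. Then $\delta_E>\delta_E^{\TMS}$ for every $E>0$.
\end{theorem}
\begin{proof}
Let $\rho=\N(\psi_E)$ and $\sigma=\M(\psi_E)$, and let $\Delta_+$ be the positive part of $\Delta=\rho-\sigma$. By phase covariance, $\tr_B\Delta_+=\sum_np_ng_n\ket n\bra n$ with $g_n\geq0$. We first prove that
\begin{equation}\label{eq:growth}
g_n=O(\sqrt{n+1}).
\end{equation}
All constants may depend on the channels and on $E$.

By \eqref{eq:normal}, one normal mode of $\rho$ is in the vacuum. Thus $\rho=\sum_{m\geq0}\ket{w_m}\bra{w_m}$, where $w_m$ lies in the sector $\hat n_R-\hat n_B=m$ if $\tau<1$ and in the sector $\hat n_B-\hat n_R=m$ if $\tau>1$. For $\tau=1$, only $m=0$ occurs. The operator $\Delta$ has at most one positive eigenvalue in each of these sectors, and none elsewhere.

If $\lambda>0$ is such an eigenvalue, its eigenvector is $\ket u=(\sigma+\lambda)^{-1}\ket{w_m}$, and $\langle w_m|u\rangle=1$. Hence $\lambda\ket u=\ket{w_m}-\sigma\ket u$ and $\bra u\sigma\ket u\leq1$. The latter implies $\sigma\ket u\bra u\sigma\leq\sigma$. Within this sector, it follows that
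\begin{equation}\label{eq:sector}
\Delta_+=\frac{\lambda\ket u\bra u}{\|u\|^2}\leq\frac{2(\rho+\sigma)}{\lambda\|u\|^2}.
\end{equation}
We claim that $\lambda\|u\|^2\geq c/\sqrt{m+1}$ for some $c>0$. Only large $m$ matters, so we may assume that $\tau\neq1$ and that infinitely many sectors have a positive eigenvalue.

In sector $m$, the eigenvalues of $\sigma$ have the form $\sigma_i=c_0c_1^mq^i$ for $i\geq0$, with $0<q<1$. Let $\ket{i}$ be the corresponding eigenvectors, and put
\begin{equation}
\mu_i=\frac{|\langle i|w_m\rangle|^2}{\sigma_i},\qquad
a_i=\frac{\sigma_i}{\sigma_i+\lambda}=\frac1{1+q^{i_*-i}},
\end{equation}
which defines a real number $i_*$. Then
\begin{equation}\label{eq:secular}
\sum_i\mu_ia_i=1,\qquad\lambda\|u\|^2=\sum_i\mu_ia_i(1-a_i).
\end{equation}
By \eqref{eq:cp}, the mass $M_m=\sum_i\mu_i$ is at most $N_B+1$. The squeezing parameters of $\rho$ and $\sigma$ differ. Equation \eqref{eq:negbin} therefore shows that $\mu/M_m$ is the law of a sum of $m+1$ independent copies of a fixed nondegenerate geometric variable, and that $M_m$ is a geometric sequence. This sequence is bounded, and by \eqref{eq:secular} it exceeds one infinitely often. It is thus a constant $M>1$.

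The mean of $a_i$ under $\mu/M$ is the fixed number $1/M\in(0,1)$. By Chebyshev's inequality, $i_*$ lies within $O(\sqrt m)$ of the mean of this law. The local central limit theorem then gives $\mu_{\lfloor i_*\rfloor}\geq c'/\sqrt m$. At that index, $a_i(1-a_i)\geq q/4$, which proves the claim.

For a Fock input $\ket n$, the output photon number of either channel has mean $O(n+1)$. Summing \eqref{eq:sector} over sectors and applying Jensen's inequality now gives \eqref{eq:growth}.

Suppose next that $\psi_E$ is optimal. Let $X=\sum_nX_n\ket n\bra n_R$ be real and finitely supported, with $\sum_np_nX_n=\sum_nnp_nX_n=0$. Use the input proportional to $(1+\varepsilon X)\ket{\psi_E}$, and measure the projector onto the support of $\Delta_+$. This achieves a trace distance of at least
\begin{equation}
\delta_E^{\TMS}+2\varepsilon\sum_np_nX_ng_n-O(\varepsilon^2).
\end{equation}
By Lemma~\ref{lem:slack}, the sum vanishes for every such $X$. Taking $X$ supported on three consecutive points shows that $g_n$ is affine in $n$. By \eqref{eq:growth}, it is constant and equals $\delta_E^{\TMS}$.

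For a normalized input $(K\otimes I)\ket{\psi_E}$ with $K$ of finite rank, we then have
\begin{equation}
\delta=\tr\{(K\Delta K^\dagger)_+\}\leq\tr\{K\Delta_+K^\dagger\}=\delta_E^{\TMS}.
\end{equation}
By continuity, no input of any energy exceeds $\delta_E^{\TMS}$.

This last statement is false. Put $d=N_B/(N_B+1)$ if $\tau\neq1$, and $d=1$ if $\tau=1$. By \eqref{eq:cp}, $\sigma=(1-d)\rho+d\tilde\sigma$ for a state $\tilde\sigma$. Since $\rho$ and $\sigma$ do not commute (Lemma~\ref{lem:flow}), $\tilde\sigma$ is not orthogonal to $\rho$. Hence $\delta_E^{\TMS}<d$.

On the other hand, use $\psi_{E'}$, set $z=E'/(E'+1)$, and consider the output mode
\begin{equation}
\frac{\hat a_B-\sqrt{\tau z}\,\hat a_R^\dagger}{\sqrt{1-\tau z}}\quad(\tau\leq1),\qquad
\frac{\sqrt{\tau/z}\,\hat a_R-\hat a_B^\dagger}{\sqrt{\tau/z-1}}\quad(\tau>1).
\end{equation}
It is in the vacuum under $\N$. Under $\M$, it is thermal with mean photon number $\bar n_2/(1-\tau z)$ or $\ell_2/(\tau/z-1)$, respectively. As $E'\to\infty$, this tends to $N_B$, or to infinity if $\tau=1$. A vacuum test on this mode thus achieves a distance tending to $d$, a contradiction.
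\end{proof}

\section{Comparison of Gaussian and unrestricted inputs for thermal channels}\label{sec:orders}

In this section, we determine the size of the gap for the pair $(\L_{\eta,0},\L_{\eta,N_B})$.

\begin{theorem}\label{thm:orders}
Fix $E>0$, $N_B>0$, and $\alpha$, and let $(\N,\M)=(\L_{\eta,0},\L_{\eta,N_B})$. As $\loss\equiv1-\eta$ tends to zero, the two optima have the following orders, with constants that may depend on the fixed parameters:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
Divergence & Gaussian inputs, $\bD_E^{\G}$ & All inputs, $\bD_E$\\\hline
$\delta$ & $\Theta(\loss)$ & $\Theta(\sqrt{\loss})$\\
$D_\alpha$, $\ 1/2\leq\alpha<1$ & $\Theta(\loss)$ & $\Theta(\loss)$\\
$D_1$ & $\Theta(\loss)$ & $\Theta(\loss\ln(1/\loss))$\\
$D_\alpha$, $\ 1<\alpha<\infty$ & $\Theta(\loss^{\min\{1,2/\alpha\}})$ & $\Theta(\loss^{1/\alpha})$
\end{tabular}
\end{center}
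\end{theorem}

The upper bounds in the last two rows use the following consequence of the uniform smoothness of Schatten norms.

\begin{lemma}\label{lem:smooth}
If $\rho\leq\kappa\sigma$ and $\alpha>1$, then
\begin{equation}
D_\alpha(\rho\|\sigma)\leq\frac{2\alpha(2\alpha-1)}{\alpha-1}(1+\sqrt\kappa)^{2-2/\alpha}\left[2-2\sqrt F\right]^{1/\alpha}.
\end{equation}
\end{lemma}
\begin{proof}
By Uhlmann's theorem, there are operators $P$ and $S$ with $PP^\dagger=\rho$, $SS^\dagger=\sigma$, and $\|P-S\|_2^2=2-2\sqrt F$. We can write $P-S=\sigma^{1/2}Y$ with $\|Y\|\leq1+\sqrt\kappa$. Let $p=2\alpha$, $A=\sigma^{\gamma/2}S$, and $B=\sigma^{1/p}Y$. Then $\|A\|_p=1$ and $\|A+B\|_p^2=e^{|\gamma|D_\alpha}\geq1+|\gamma|D_\alpha$. H\"older's inequality and Jensen's trace inequality give, respectively,
\begin{equation}
\|A-B\|_p\geq\|2S-P\|_2\geq1,\qquad\|B\|_p^p\leq\|Y\|^{p-2}\|P-S\|_2^2 .
\end{equation}
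Insert these estimates into the inequality $\|A+B\|_p^2+\|A-B\|_p^2\leq2\|A\|_p^2+2(p-1)\|B\|_p^2$, which holds for $p\geq2$ \cite{BCL94}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orders}]
The vacuum input gives $D_\alpha\geq D_{1/2}=\ln(1+\loss N_B)$. By the symmetry property, $D_\alpha(\psi_E)$ is at least this large. All R\'enyi entries are therefore at least of order $\loss$.

\medskip\noindent\emph{Upper bounds for all inputs.}
Theorem~\ref{thm:counter} gives $\delta_E^{\TMS}=\Theta(\loss)$. Theorem~\ref{thm:ceiling} then gives $\delta_E=O(\sqrt{\loss})$, and $1-\sqrt{F(\phi)}=O(\loss)$ uniformly over admissible inputs.

For $\alpha<1$, we have $Q\geq\tr\{\rho^\alpha\sigma^{1-\alpha}\}\geq F$, by the Araki--Lieb--Thirring inequality and \cite{ANSV08}. Thus $D_\alpha=O(\loss)$. For $\alpha>1$, equation \eqref{eq:cp} allows us to apply Lemma~\ref{lem:smooth} with $\kappa=N_B+1$, which gives $O(\loss^{1/\alpha})$. The same lemma at order $1+1/\ln(1/\loss)$ gives $D_1=O(\loss\ln(1/\loss))$.

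\medskip\noindent\emph{Gaussian inputs.}
By Proposition~\ref{prop:repair}, it suffices to treat $\psi_E$ at each fixed energy. Only $\alpha\geq1$ remains. Let $(x',0,r')$ and $(x,y,r)$ be the parameters in \eqref{eq:normal} for $\N$ and $\M$. Each of $x'$, $x$, $y$, and $r'-r$ is $\Theta(\loss)$. Put
\begin{equation}
q'=\frac{x'}{x'+1},\qquad q_1=\frac x{x+1},\qquad q_2=\frac y{y+1},\qquad\zeta=\tanh^2(r'-r).
\end{equation}
For the relative entropy,
\begin{equation}
D_1(\psi_E)=D_1(\theta(x')\|\theta(x))+\ln(1+y)-(x'+1)\sinh^2(r'-r)\ln(q_1q_2)=O(\loss).
\end{equation}
For $\alpha>1$, the first output has rank one in each sector that it occupies. Summing \eqref{eq:negbin} over $i$ and then over $m$ gives
\begin{equation}
Q=\frac{[(1-q')(1-q_1)^\gamma(1-q_2)^\gamma\Lambda]^\alpha}{1-(q'q_1^\gamma\Lambda)^\alpha},\qquad
\Lambda=\frac{1-\zeta}{1-\zeta(q_1q_2)^\gamma}.
\end{equation}
Here $\zeta(q_1q_2)^\gamma=\Theta(\loss^{2/\alpha})$ and $(q'q_1^\gamma)^\alpha=\Theta(\loss)$, so the sums converge for small $\loss$. We obtain $\ln Q=\Theta(\loss^{2/\alpha})+O(\loss)$. Together with the vacuum bound, this gives the stated order.

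\medskip\noindent\emph{Lower bounds for all inputs.}
We use the familiar device of placing a small amplitude at a large photon number. Let $k=\lceil1/\loss\rceil$ and $\varepsilon=E/k$, and take the admissible input
\begin{equation}
\sqrt{1-\varepsilon}\,\ket{0,0}+\sqrt\varepsilon\,\ket{k,k}.
\end{equation}
Both outputs commute with $\hat n_R-\hat n_B$. In the sector $\hat n_R=\hat n_B$, they are supported on the span of $\ket{0,0}$ and $\ket{k,k}$. Put $G=1+\loss N_B$. By \eqref{eq:element}, the two blocks are
\begin{equation}
\rho_0=\ket w\bra w,\qquad\sigma_0=G^{-1}\ket{w'}\bra{w'}+\operatorname{diag}(0,\varepsilon'),
\end{equation}
where $0\leq\varepsilon'\leq\varepsilon$ and
\begin{equation}
w=(\sqrt{1-\varepsilon},\sqrt\varepsilon\,\eta^{k/2}),\qquad w'=(\sqrt{1-\varepsilon},\sqrt\varepsilon\,\eta^{k/2}G^{-k}).
\end{equation}
We have $\eta^k\to e^{-1}$ and $G^{-k}\to e^{-N_B}$. The off-diagonal entry of $\rho_0-\sigma_0$ is therefore $\Theta(\sqrt{\loss})$, which proves the lower bound on $\delta_E$.

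The angle between $w$ and $w'$ is also $\Theta(\sqrt{\loss})$. The smaller eigenvalue of $\sigma_0$ is at most $\varepsilon$, and its eigenvector is within $O(\varepsilon)$ of the direction orthogonal to $w'$. Thus $w$ has squared overlap at least $c\loss$ with this eigenvector, for some $c>0$. Also, $\|w\|^2$ and $\tr\sigma_0$ are both $1-O(\loss)$.

For $\alpha>1$, it follows that
\begin{equation}
Q^{1/\alpha}\geq\bra w\sigma_0^\gamma\ket w\geq1-O(\loss)+c\loss\,\varepsilon^\gamma=1+\Theta(\loss^{1/\alpha}).
\end{equation}
For $\alpha=1$, this sector contributes at least $c\loss\ln(1/\varepsilon)-O(\loss)$. By Klein's inequality, the other sectors contribute at least $-(1-\tr\sigma_0)=-O(\loss)$.
\end{proof}

\begin{remark}
The first row shows that the exponent $1/2$ in \eqref{eq:sqrt} is optimal. It also limits the improvement proposed in \cite{SWAT18}. The $\varepsilon$-close-degradable bound compares $\L_{\eta,N_B}$ with $\L_{\eta,0}$, using the distance $N_B/(N_B+1)$. At fixed $E$ and $N_B$, an energy constraint lowers this distance to order $\sqrt{1-\eta}$ as $\eta\to1$. It does not reach the order $1-\eta$ that a Gaussian optimizer would have given.
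\end{remark}

\section{Conclusion}\label{sec:conclusion}

We studied the Gaussian optimizer question of \cite{SWAT18} for single-mode phase-insensitive channels with equal gain and different noise. When the second channel is not quantum limited, no Gaussian input attains a finite energy-constrained sandwiched R\'enyi divergence of order $\alpha\in[1/2,\infty)$. For the diamond distance, the loss from using Gaussian inputs is at most quadratic, and a pure-loss channel against a thermal channel realizes this order as the transmissivity tends to one.

Several cases remain open. At arbitrary fixed parameters, Theorem~\ref{thm:diamond} excludes only the two-mode squeezed vacuum, and only when one channel is quantum limited. We have excluded all Gaussian inputs for the diamond distance only in the regime of Theorem~\ref{thm:orders}. We have not treated channels with several output modes, which include the pair behind the $\varepsilon$-degradable bound of \cite{SWAT18}. Nor have we identified the exactly optimal inputs.

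\end{document}
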